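# Learning Two-Clause Elementary Formal Systems with a Linear Number of Superset Queries

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Elementary formal systems (EFSs) are logic programs whose terms are string patterns. Kato, Matsumoto and Miyahara proved that a restricted two-clause EFS of size $n$ over at least five letters can be identified with $O(n^2)$ membership queries and $O(n^2)$ superset queries. We prove that $O(n)$ superset queries suffice over every fixed alphabet of at least three letters. Our algorithm runs in polynomial time, asks no membership queries and needs no counterexamples. The bound is optimal: $\Omega(n)$ queries are necessary even when membership queries and counterexamples are available. With counterexamples, the linear bound extends to a larger class, which contains a system for $\{a^kb^k\mid k\ge1\}$. Without them, that class requires exponentially many superset queries.

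**key words:** exact learning, superset queries, elementary formal systems, regular patterns

## 1. Introduction

An elementary formal system, or EFS, defines a language by definite clauses over strings. For instance, the clauses $p(axb)\leftarrow$ and $p(byb)\leftarrow p(y)$ generate the strings $b^kawb^{k+1}$ with $k\ge0$ and $w$ nonempty. Arikawa, Shinohara and Yamamoto [2] developed EFSs as a common framework for language learning.

Kato, Matsumoto and Miyahara [3] introduced the class $r\mathcal{EFS}$ of restricted two-clause EFSs. It contains regular patterns, unions of two regular patterns, and recursive systems such as the one above. For $|\Sigma|\ge5$, their algorithm identifies a target of size $n$ in $O(n^4)$ time, using $O(n^2)$ membership queries and $O(n^2)$ superset queries with counterexamples. To our knowledge, this is the best previous result for the class.

In this paper we determine the query complexity of $r\mathcal{EFS}$ up to a constant factor, for every fixed alphabet with $|\Sigma|\ge3$. We give an $O(n^3)$-time algorithm that asks only $O(n)$ superset queries with yes/no answers (Theorem 1). As in [3], all queried systems belong to $r\mathcal{EFS}$. We prove a matching lower bound in the stronger query model of [3] (Theorem 3). We also examine the requirement in [3] that the base clause of a recursive system contain a variable. It can be relaxed if counterexamples are given (Theorem 2), but it cannot be dropped from Theorem 1 (Theorem 4).

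Angluin [1] learned single patterns from yes/no superset queries. Matsumoto and Shinohara [4] studied learning patterns from membership queries and one positive example, and a linear number of such queries suffices for a single regular pattern [5]. Sakamoto, Hirata and Arimura [6] learned hereditary EFSs from equivalence queries and extended forms of membership queries. Recursive two-clause systems were studied in inference from positive data by Shinohara [8] and by Uemura and Sato [9].

The assumption $|\Sigma|\ge5$ in [3] comes from a compactness theorem [7]: over such an alphabet, a regular pattern language contained in a union of two others is contained in one of them. This is false over three letters (Example 1), so we analyze the exceptions directly. We keep from [3] the division into four cases, the reading of shortest strings by superset queries, and the idea of locating recursive calls by a variable of the base clause.

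Sections 2 and 3 give the basic lemmas and the model. Section 4 contains the algorithms, and Sect. 5 the lower bounds.

## 2. Preliminaries

Let $\Sigma$ be a fixed alphabet of $\sigma$ letters. We assume $\sigma\ge3$ unless stated otherwise. For a string $\alpha$, we write $\alpha[i]$ for its $i$-th symbol, $\alpha[i:j]$ for $\alpha[i]\cdots\alpha[j]$ (empty if $i>j$), and $\alpha_{i,a}$ for the result of changing $\alpha[i]$ to $a$.

No variable is repeated in a regular pattern, so we write every variable as $\diamond$. A *regular pattern* is thus a nonempty string over $\Sigma\cup\{\diamond\}$. All patterns below are regular. We write $\alpha\preceq\pi$ if $\alpha$ arises from $\pi$ by replacing the occurrences of $\diamond$, independently, with nonempty strings over $\Sigma\cup\{\diamond\}$. This relation is transitive and can be tested in $O(|\alpha||\pi|)$ time. Put
$$L(\pi)=\{w\in\Sigma^+\mid w\preceq\pi\},\qquad S_1(\pi)=L(\pi)\cap\Sigma^{|\pi|}.$$

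**Definition 1:** A *two-clause EFS* $\Gamma$ has one of the following forms.

- $\{\pi\}$ or $\{\pi,\tau\}$. These consist of unit clauses, and $L(\Gamma)$ is $L(\pi)$ or $L(\pi)\cup L(\tau)$, respectively.
- $(\pi,\tau)$, where $\tau=s_0\diamond s_1\cdots\diamond s_m$ with $m\ge1$ and $s_j\in\Sigma^*$. This consists of the unit clause $p(\pi)\leftarrow$ and the clause $p(s_0x_1s_1\cdots x_ms_m)\leftarrow p(x_1),\dots,p(x_m)$. Its language $L(\Gamma)$ is the least $L$ with $L=L(\pi)\cup s_0Ls_1\cdots Ls_m$.

The *size* of $\Gamma$ is the total length of its patterns. The class $r\mathcal{EFS}$ consists of all systems of the first form and the systems $(\pi,\tau)$ in which $\pi$ contains a variable. For $(\pi,\tau)$ we put $\tau_\pi=s_0\pi s_1\cdots\pi s_m$.

For $g\in\Sigma^+$, the *probe* $\langle i,g\rangle_N$ is the pattern of length $N$ that has $g$ starting at position $i$ and variables everywhere else.

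The first lemma reduces a question about matching to the occurrence of one substring.

**Lemma 1:** Let $A,B$ be strings over $\Sigma\cup\{\diamond\}$ with $A\diamond B\not\preceq\pi$. Suppose that $AaB\preceq\pi$ and $AbB\preceq\pi$ for distinct letters $a,b$. Then there are factorizations $A=A_0A'$, $B=B'B_0$ and a string $f\in\Sigma^+$ such that, for every string $t$,
$$A_0tB_0\preceq\pi\iff f\text{ occurs in }t.$$

**Proof.** Fix a matching of $\pi$ with $AaB$. The displayed $a$ is not matched by a variable, since $A\diamond B\not\preceq\pi$. It is therefore matched inside a maximal block $f$ of letters of $\pi$. Write $\pi=\pi_1f\pi_2$. If $\pi_1$ were empty, every instance of $\pi$ would have $a$ at position $|A|+1$, contrary to $AbB\preceq\pi$. So $\pi_1$ ends with $\diamond$, and likewise $\pi_2$ begins with $\diamond$.

Let $A_0$ be the shortest prefix of $A$ with $A_0\preceq\pi_1$, and $B_0$ the shortest suffix of $B$ with $B_0\preceq\pi_2$. The fixed matching shows that both exist. If $f$ occurs in $t$, the two variables next to $f$ absorb the rest of $t$, so $A_0tB_0\preceq\pi$. Conversely, by the minimality of $A_0$ and $B_0$, any matching of $\pi$ with $A_0tB_0$ places $f$ inside $t$. □

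The next lemma is known (see [7]). We derive it from Lemma 1 for completeness.

**Lemma 2:** If $\alpha\not\preceq\pi$, then $S_1(\alpha)-L(\pi)$ is nonempty, and an element can be found with at most $\sigma|\alpha|$ tests of $\preceq$.

**Proof.** We fill the variables one at a time. It suffices to show that $A\diamond B\not\preceq\pi$ implies $AaB\not\preceq\pi$ for some letter $a$. Suppose not, and apply Lemma 1. For every letter $a$, the string $A'aB'$ has an occurrence of $f$ through the displayed $a$. For three distinct letters, this position corresponds to indices $i<j<k$ of $f$, with $f[i],f[j],f[k]$ distinct.

For $t\ne0$, those of $f[i+t]$, $f[j+t]$, $f[k+t]$ that exist are equal, because they lie over the same symbol of $A'$ or $B'$. Taking $t=k-j$ and then $t=i-j$ gives $f[k]=f[i+k-j]=f[i]$, a contradiction. □

The disjointness in part (a) below is the nonerasing form of a result of Uemura and Sato [9], which is also used in [3].

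**Lemma 3:** Let $\Gamma=(\pi,\tau)$ satisfy $L(\Gamma)\ne L(\pi)$. Put $E=s_0L(\Gamma)s_1\cdots L(\Gamma)s_m$ and $N=|\tau_\pi|$.

(a) We have $N>|\pi|$ and $E=L(\Gamma)-L(\pi)$. The set of shortest strings of $E$ is $S_1(\tau_\pi)$.

(b) For a letter $a$, we have $E\subseteq L(\langle i,a\rangle_N)$ if and only if $\tau_\pi[i]=a$.

(c) Suppose that $\pi$ contains a variable. Then $L(\Gamma)\not\subseteq L(\pi)\cup L(\tau_\pi)$. Moreover, there are a position $q$ and a letter $b$ such that $\tau_\pi[q]\in\Sigma-\{b\}$, while every string of length $N$ in $L(\pi)$ has $b$ at position $q$.

**Proof.** Since $\tau\ne\diamond$, we have $N>|\pi|$. All strings of $E$ have length at least $N$. So the shortest strings of $L(\Gamma)$ form $S_1(\pi)$, and those of $E$ form $S_1(\tau_\pi)$. This proves (a) if $\pi$ has no variable. By induction, every string of $L(\Gamma)$ has a prefix in $s_0^jL(\pi)$ for some $j\ge0$, and we can take $j\ge1$ for strings of $E$.

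Now let $\pi=u\pi'v$, where $u,v\in\Sigma^*$ and $\pi'$ begins and ends with $\diamond$. If $u$ is a prefix of $s_0u$ and $v$ is a suffix of $vs_m$, then $\tau_\pi=utv$ for a string $t$ containing $\pi'$. This gives $\tau_\pi\preceq\pi$ and hence $L(\Gamma)=L(\pi)$, which is excluded. By symmetry, assume that $u$ is not a prefix of $s_0u$. A position where $u$ and $s_0u$ differ gives $q$ and $b$.

The string $s_0$ is nonempty. For any $j\ge1$, the string $u$ is a prefix of $s_0^ju$ exactly when it is a prefix of $s_0s_0\cdots$. This fails for $j=1$, and so for all $j\geq1$. Hence no string of $E$ begins with $u$, which proves (a). Some string of $E$ begins with $s_0^2u$. It does not begin with $s_0u$, so it is outside $L(\tau_\pi)$. This proves (c).

In (b), necessity follows from $S_1(\tau_\pi)\subseteq E$. Suppose that $\tau_\pi[i]=a$. Every string of $L(\Gamma)$ has a subsequence in $S_1(\pi)$, so every string of $E$ has a subsequence in $S_1(\tau_\pi)$. This settles $1<i<N$. For $i=1$, every string of $E$ begins with $s_0$, and with a member of $L(\pi)$ if $s_0$ is empty. In both cases it begins with $a$. The case $i=N$ is symmetric. □

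## 3. Learning Model

We use Angluin's exact learning model [1]. Let $\Gamma_*$ be the target, $n$ its size, and $L_*=L(\Gamma_*)$. The learner is deterministic and does not know $n$. It must halt with a system of the target class whose language is $L_*$. Deleting a redundant clause only decreases the size, so we assume that the target has none.

A *membership query* asks whether a string is in $L_*$. A *superset query* presents a system $\Gamma$ of the target class. It is *accepted* if $L_*\subseteq L(\Gamma)$. Otherwise it is *rejected*, and the oracle returns an arbitrary counterexample from $L_*-L(\Gamma)$. A *restricted superset query* returns only acceptance or rejection. When counterexamples are used, polynomial time means polynomial in $n$ and the length of the longest counterexample.

## 4. Learning of Restricted EFSs Using Superset Queries

We state the main theorem first, and prove it after the procedures and lemmas on which it rests.

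**Theorem 1:** For every fixed alphabet with $\sigma\ge3$, there is an algorithm that identifies any $\Gamma_*\in r\mathcal{EFS}$ in $O(n^3)$ time, using $O(n)$ restricted superset queries and no other queries. As a function of both parameters, the number of queries is $O(\sigma n+\sigma^2)$.

The target has one of four forms:

- (i) $\{\pi\}$;
- (ii) $\{\pi,\tau\}$ with $|\pi|=|\tau|$;
- (iii) $\{\pi,\tau\}$ with $|\pi|<|\tau|$;
- (iv) $(\pi,\tau)$, where $\pi$ contains a variable.

For a pattern $\rho$, let $\mathrm{READ}(\rho,N)$ be the following pattern of length $N$. Its $i$-th symbol is the letter $a$ if $\{\rho,\langle i,a\rangle_N\}$ is accepted, and is $\diamond$ if there is no such letter. Whenever we use this notation, $L_*-L(\rho)$ contains a string of length $N$, so at most one letter qualifies. Each symbol costs at most $\sigma$ queries.

The length $\ell=|\pi|$ is the largest $k$ for which $\{\diamond^k\}$ is accepted. Put $\mu=\mathrm{READ}(\diamond^{\ell+1},\ell)$.

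**Lemma 4:** In cases (i), (iii) and (iv), $\mu=\pi$. In case (ii), $\mu[i]=\pi[i]$ if $\pi[i]=\tau[i]$, and $\mu[i]=\diamond$ otherwise. The query $\{\mu\}$ is accepted exactly in cases (i) and (ii).

**Proof.** We have $\mu[i]=a$ exactly when all strings of length $\ell$ in $L_*$ have $a$ at position $i$. These strings form $S_1(\pi)\cup S_1(\tau)$ in case (ii), and $S_1(\pi)$ otherwise. The last assertion follows because the target has no redundant clause. □

We begin with cases (i) and (ii). Trying all pairs of specializations $\mu_{i,a}$, $\mu_{j,b}$ would take quadratically many queries. Instead, we cover all these specializations by $O(\sqrt\ell)$ patterns that count occurrences. Call a pattern *one-letter* if it uses at most one letter of $\Sigma$.

**Lemma 5:** In cases (i) and (ii), let $\rho_1,\rho_2$ be one-letter patterns, possibly equal. Then $\{\rho_1,\rho_2\}$ is accepted if and only if each pattern $\alpha$ of $\Gamma_*$ satisfies $\alpha\preceq\rho_1$ or $\alpha\preceq\rho_2$.

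**Proof.** Sufficiency is clear. For necessity, fill the variables of $\alpha$ with a letter occurring in neither $\rho_1$ nor $\rho_2$. The result matches some $\rho_j$, and all filled positions are matched by variables. Hence $\alpha\preceq\rho_j$. □

Let $|\alpha|=\ell$, $a\in\Sigma$, $k\ge1$ and $1\le j<\ell$. Let $c_{a,k,j}(\alpha)$ be the largest number of occurrences of $a^k$ in $\alpha[2:j]$ no two of which overlap or touch. Then
$$c_{a,k,j}(\alpha)=\sum\left\lfloor\frac{r+1}{k+1}\right\rfloor,\tag{1}$$
where the sum is over the maximal runs $a^r$ of $\alpha[2:j]$. Define
$$\rho_{a,k,j}=(\diamond a^k)^{c_{a,k,j}(\mu)+1}\,\diamond^{\ell-j}.$$
It follows from the definitions that
$$\alpha\preceq\rho_{a,k,j}\iff c_{a,k,j}(\alpha)>c_{a,k,j}(\mu).\tag{2}$$

We form a set $R$ of one-letter patterns. Each pair $(i,a)$ with $\mu[i]=\diamond$ and $a\in\Sigma$ contributes one pattern. If $i\in\{1,\ell\}$, it contributes $\langle i,a\rangle_\ell$. Otherwise it contributes $\rho_{a,k,\ell-1}$, where $k$ is the length of the maximal run in $\mu_{i,a}[2:\ell-1]$ containing the new $a$.

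**Lemma 6:** (a) No $\rho\in R$ satisfies $\mu\preceq\rho$. (b) If $|\alpha|=\ell$, $\alpha\preceq\mu$ and $\alpha\ne\mu$, then $\alpha\preceq\rho$ for some $\rho\in R$. (c) $|R|\le3\sigma+2\sqrt{\sigma\ell}$.

**Proof.** Part (a) is clear for the probes and follows from (2) for the other patterns.

For (b), we have $\alpha\preceq\mu_{i,a}$ for some pair $(i,a)$ with $\mu[i]=\diamond$. We show that $\mu_{i,a}$ is an instance of the pattern contributed by this pair. This is clear for $i\in\{1,\ell\}$. Otherwise the new run $a^k$ contributes 1 to (1). The runs that it absorbs are shorter than $k$ and contributed 0, so (2) applies.

For (c), suppose that $a$ occurs $n_a$ times in $\mu$ and gives $t_a$ distinct values of $k$. A run of $a$ is adjacent to at most two variables. So the numbers $k-1$, summed over all interior variable positions, total at most $2n_a$. Hence $t_a(t_a-1)/2\le2n_a$, and $t_a\le1+2\sqrt{n_a}$. By the Cauchy–Schwarz inequality, $\sum_at_a\le\sigma+2\sqrt{\sigma\ell}$. There are at most $2\sigma$ probes. □

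**Procedure SPLIT**

1. Ask $\{\rho_1,\rho_2\}$ for all $\rho_1,\rho_2\in R$, including $\rho_1=\rho_2$. If none is accepted, output $\{\mu\}$ and stop.
2. If no singleton was accepted, let $\rho$ be a member of an accepted pair. Otherwise take an accepted singleton $\{\rho_{a,k,\ell-1}\}$, find the least $j$ for which $\{\rho_{a,k,j}\}$ is accepted, and put $\rho=\rho_{a,k,j-1}$.
3. Put $\alpha=\mathrm{READ}(\rho,\ell)$, and choose $i$ with $\alpha[i]\ne\mu[i]$.
4. Put $\beta=\mathrm{READ}(\langle i,\alpha[i]\rangle_\ell,\ell)$, and output $\{\alpha,\beta\}$.

**Lemma 7:** In cases (i) and (ii), SPLIT outputs $\Gamma_*$ after $O(\sigma\ell+\sigma^2)$ queries.

**Proof.** In case (i), Lemmas 5 and 6(a) show that no query of step 1 is accepted. In case (ii), both $\pi$ and $\tau$ differ from $\mu$, since neither clause is redundant. So some query is accepted, by Lemma 6(b).

We claim that exactly one of $\pi,\tau$ is an instance of $\rho$. If no singleton was accepted, this follows from Lemma 5. Otherwise both are instances of the accepted pattern. That pattern is not an end probe, because a common first or last letter of $\pi$ and $\tau$ appears in $\mu$. Thus $j$ exists, and $j\ge2$ because all counts vanish for $j=1$.

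By (1), the increment $c_{a,k,j}(\gamma)-c_{a,k,j-1}(\gamma)$ depends only on the length of the longest suffix of $\gamma[2:j]$ in $a^*$. By Lemma 4, this length for $\mu$ is the minimum of the lengths for $\pi$ and $\tau$. So one of $\pi,\tau$ has the same increment as $\mu$, and by (2) it is an instance of $\rho_{a,k,j-1}$. The other is not, by the minimality of $j$. This proves the claim.

Say $\tau\preceq\rho$ and $\pi\not\preceq\rho$. Lemma 5 gives $\alpha=\pi$. At the chosen position $i$, the symbol $\pi[i]$ is a letter different from $\tau[i]$. So Lemma 5 also gives $\beta=\tau$. The number of queries is at most $|R|^2+O(\sigma\ell)$. □

We turn to cases (iii) and (iv), where $\pi=\mu$ is known. Put $D=L_*-L(\pi)$. A query $\{\pi,\rho\}$ is accepted exactly when $D\subseteq L(\rho)$. Let $N$ be the least length of a string in $D$. By Lemmas 2 and 3, $N=|\tau|$ in case (iii), and $N=|\tau_\pi|\le n^2$ in case (iv). Doubling and binary search with the queries $\{\pi,\diamond^k\}$ find $N$ in $O(\log n)$ queries.

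Put $\nu=\mathrm{READ}(\pi,N)$. Since $N$ may be quadratic in $n$, the next procedure computes a symbol of $\nu$ only when it inspects it. It is used when $\pi$ contains a variable, and $h$ denotes the number of letters before the first variable.

**Procedure PARSE**

1. Put $i=1$, and let $\tau'$ be empty.
2. While $i\le N$, do the following.
   - If $i+\ell-1\le N$ and $\nu[i+h]=\diamond$, append $\diamond$ to $\tau'$ and add $\ell$ to $i$.
   - Otherwise, if $\nu[i]$ is a letter, append it to $\tau'$ and add 1 to $i$.
   - Otherwise, fail.
3. If $\tau'$ contains a variable, $(\pi,\tau')$ is accepted and $\{\pi,\tau'_\pi\}$ is rejected, output $(\pi,\tau')$. Otherwise, fail.

**Lemma 8:** PARSE outputs $\Gamma_*$ in case (iv) and fails in case (iii). In both cases it asks $O(\sigma n)$ queries.

**Proof.** In case (iv), Lemma 3(b) gives $\nu=\tau_\pi$. Suppose inductively that $i$ is where the image in $\tau_\pi$ of the next symbol of $\tau$ begins. If that symbol is a variable, then $i+\ell-1\le N$ and $\nu[i+h]=\diamond$. If it is a letter, any later copy of $\pi$ begins after position $i$, so position $i+h$ holds no variable. Hence the loop runs $|\tau|$ times and produces $\tau'=\tau$. Step 3 succeeds by Lemma 3(c).

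In case (iii), the loop runs at most $N\le n$ times. Suppose that step 3 is reached and $(\pi,\tau')$ is accepted. Then Lemma 3 applies to $(\pi,\tau')$. Since $|\tau'_\pi|=N$, it gives
$$S_1(\tau)-L(\pi)\subseteq S_1(\tau'_\pi).$$
Take $w$ in the left-hand side, and take $q,b$ from Lemma 3(c), so that $w[q]\ne b$. If $\tau[i]=\diamond$, choose a letter $a\notin\{w[i],b\}$. Then $w_{i,a}$ is also in the left-hand side, so $\tau'_\pi[i]=\diamond$. At all other positions, $\tau$ agrees with $w$. Thus $\tau\preceq\tau'_\pi$, the query $\{\pi,\tau'_\pi\}$ is accepted, and PARSE fails. □

Only case (iii) remains. Here $\nu$ agrees with $\tau$ wherever $\tau$ has a letter, so $\nu\preceq\tau$. Call a position $i$ *false* if $\tau[i]=\diamond$ but $\nu[i]$ is a letter.

**Example 1:** Let $\Sigma=\{a,b,c\}$, $\pi=\diamond ab\diamond$ and $\tau=\diamond a\diamond b\diamond$. If $ayb$ does not contain $ab$, then $y$ contains $c$. Hence $L(\tau)\subseteq L(\pi)\cup L(\langle3,c\rangle_5)$, although neither language contains $L(\tau)$. We get $\nu=\diamond acb\diamond$, and position 3 is false.

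The shortest strings of $D$ are instances of $\nu$, so $\nu\not\preceq\pi$. By Lemma 2, we can compute from $\nu$, without further queries, a string $w\in S_1(\nu)-L(\pi)$. It belongs to $S_1(\tau)$. Call a position $i$ *locked* if $w_{i,a}\in L(\pi)$ for every letter $a\ne w[i]$. This can also be tested without queries.

**Lemma 9:** Let $i$ be false. Then:

(a) $1<i<N$, position $i$ is locked, and positions $i-1$ and $i+1$ are not locked;

(b) $\tau[i-1]$ and $\tau[i+1]$ are letters;

(c) the query $\{\pi,\langle i-1,\nu[i-1:i+1]\rangle_N\}$ is rejected.

**Proof.** Write $w=AcB$ with $|A|=i-1$. Let $y\in\Sigma^+$ be a string without $c$. Then $AyB$ is in $L(\tau)$ but not in $L(\langle i,c\rangle_N)$. The latter language contains $D$, so $AyB\in L(\pi)$. In particular, $i$ is locked.

Since $w\notin L(\pi)$ and there are two letters other than $c$, Lemma 1 applies. It gives $A'$, $B'$ and $f$ such that $f$ occurs in neither $A'$ nor $B'$, but occurs in $A'yB'$ for every $y$ as above.

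Choose letters $d,e\ne c$ such that $d$ is not the last letter of $f$ and $e$ is not its first letter. Put $M=|f|$. Then $f$ occurs in neither $A'd^M$ nor $e^MB'$, but it occurs in $A'd^Me^MB'$. This occurrence crosses the boundary between $d^M$ and $e^M$, and so lies within $d^Me^M$. Hence **$c$ does not occur in $f$**.

The string $f$ occurs in $A'dB'$, but in neither $A'd$ nor $B'$. So $B'$ is nonempty and its first letter occurs in $f$. Thus $i<N$ and $w[i+1]\ne c$. In the same way, $A'eB'$ shows that $A'$ is nonempty, $i>1$ and $w[i-1]\ne c$.

Changing a letter of $A'cB'$ to $c$ creates no occurrence of $f$. By Lemma 1, $w_{i-1,c}$ and $w_{i+1,c}$ are outside $L(\pi)$. This proves (a).

Suppose that $\tau[i+1]=\diamond$, and replace $w[i:i+1]$ by $dc$. The result is in $S_1(\tau)$. It is outside $L(\pi)$, because $f$ contains no $c$ and occurs in neither $A'd$ nor $B'$. It has $d$ at position $i$, contrary to $\nu[i]=c$. Replacing $w[i-1:i]$ by $ce$ excludes $\tau[i-1]=\diamond$ in the same way. This proves (b).

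Finally, Lemma 1 gives $AccB\in D$. This string has length $N+1$. To match the probe in (c), it must contain $w[i-1]\,c\,w[i+1]$ starting at position $i-1$ or $i$. The substrings at these positions are $w[i-1]cc$ and $ccw[i+1]$, and neither is the required one. □

**Procedure REPAIR**

1. Compute all of $\nu$, the string $w$, and the locked positions.
2. For every locked $i$ with $1<i<N$ and $\nu[i-1:i+1]\in\Sigma^3$, ask the query of Lemma 9(c). Mark $i$ if it is rejected.
3. Replace the marked symbols of $\nu$ by $\diamond$, call the result $\tau'$, and output $\{\pi,\tau'\}$.

**Lemma 10:** In case (iii), REPAIR outputs $\Gamma_*$ after at most $(\sigma+1)n$ queries.

**Proof.** By Lemma 9, every false position is marked. Conversely, let $i$ be marked. One of $i-1,i,i+1$ is false, since otherwise $\tau$ would be an instance of the rejected probe. If $i-1$ or $i+1$ were false, then $i$ would not be locked, by Lemma 9(a). So $i$ is false, and $\tau'=\tau$. The bound follows from $N\le n$. □

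**Proof of Theorem 1.** Compute $\ell$ and $\mu$, and ask $\{\mu\}$. If it is accepted, run SPLIT. Otherwise put $\pi=\mu$ and compute $N$. If $\pi$ contains a variable, run PARSE. If $\pi$ has no variable or PARSE fails, run REPAIR.

By Lemmas 4, 7, 8 and 10, the output is $\Gamma_*$ and the number of queries is $O(\sigma n+\sigma^2)$. Every query belongs to $r\mathcal{EFS}$ and can be written in $O(n^2)$ time. For fixed $\sigma$, the remaining work is dominated by the $O(n)$ tests of $\preceq$ in REPAIR, each taking $O(n^2)$ time. The total time is $O(n^3)$. □

The system $(ab,a\diamond b)$, which generates $\{a^kb^k\mid k\ge1\}$, is not in $r\mathcal{EFS}$. It belongs to the following class.

**Definition 2:** The class $e\mathcal{EFS}$ consists of $r\mathcal{EFS}$ and all systems $(w,\tau)$ with $w\in\Sigma^+$ such that $w$ is not both a prefix and a suffix of $\tau_w$.

**Theorem 2:** For every fixed alphabet with $\sigma\ge3$, any $\Gamma_*\in e\mathcal{EFS}$ can be identified in polynomial time, using $O(n)$ superset queries with counterexamples and no other queries.

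**Proof.** Call the new targets case (v). By Lemma 3(a), in this case $\mu=w$, the query $\{\mu\}$ is rejected, and $N=|\tau_w|$. So the algorithm above needs a change only when $\mu$ is a string $w\in\Sigma^+$ and $\{\mu\}$ is rejected. The target is then in case (iii) or (v).

Let $z$ be the counterexample to $\{w,\diamond^{N+1}\}$. It is a shortest string of $D$. If $\{w,z\}$ is accepted, output it. Otherwise find, by binary search, the least $i$ for which $\{w,z[1:i]\diamond^{N-i}\}$ is rejected, and ask $\{w,\langle i,z[i]\rangle_N\}$. In case (iii), we have $D=L(\tau)$ and $i$ is the first variable position of $\tau$, so this query is rejected. We then run REPAIR. In case (v), we have $z=\tau_w$, and the query is accepted by Lemma 3(b).

Consider case (v). Both $w$ and $z$ are known, so by symmetry we assume that $w$ is not a prefix of $z$. Then $s_0$ is nonempty. Let $q\le\ell$ be least with $w[q]\ne z[q]$. The string $s_0w[1:q-1]$ is a prefix of $z$ of length at least $q$. By induction, every string of $L_*$ begins with $w[1:q-1]$, and every string of $D$ begins with $z[1:q]$.

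Let $V$ be the set of positions of $z$ at which the copies of $w$ substituted for variables begin. For $U\subseteq V$, let $\Gamma_U=(w,\tau^U)$, where $\tau^U$ is $z$ with the copies at $U$ replaced by $\diamond$. For empty $U$, put $\Gamma_U=\{w,z\}$. Then $\Gamma_U\in e\mathcal{EFS}$ and $L(\Gamma_U)\subseteq L_*$.

Start with $U=\emptyset$ and ask $\Gamma_U$. If it is accepted, it is correct. Otherwise scan the counterexample $t\in D$ from the left by the following recursive routine. A call compares successive input letters with $z[1],\dots,z[N]$ and then returns. However, on reaching a position $i\in U$, it first looks at the next $q$ input letters. If they form $z[1:q]$, it calls itself and afterwards resumes at position $i+\ell$ of $z$. The whole scan stops at the first mismatch.

Fix a derivation of $t$ in $\Gamma_*$. Since $t\notin L(\Gamma_U)$, some variable with position in $V-U$ receives a string of $D$. Take the one whose string begins leftmost in $t$, and let $i\in V-U$ be its position. Up to that string, the scan follows the derivation. Indeed, at positions of $U$ the lookahead distinguishes $w$ from strings of $D$, and at positions of $V-U$ the input contains $w$, as does $z$.

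At that string, the input continues with $z[1:q]$, whereas $z[i:i+q-1]=w[1:q]$. None of $i,\dots,i+q-1$ is in $U$. So the first mismatch is at position $i+q-1$ of $z$, which reveals $i$. We add $i$ to $U$ and repeat. There are at most $|V|\le n$ counterexamples, and each scan takes $O(n|t|)$ time. □

## 5. Hardness Results on Learnability

Both bounds in this section hold even if the learner may query arbitrary two-clause EFSs.

A counterexample may carry many bits, so counting targets does not by itself give a lower bound. We construct a family in which, for each query, one counterexample is valid for all targets that reject it.

**Theorem 3:** Let $\sigma\ge2$ and $n\ge4$. Any algorithm that identifies $r\mathcal{EFS}$ using membership queries and superset queries with counterexamples asks, in the worst case, at least $\lfloor n/2\rfloor-1$ queries on targets of size at most $n$.

**Proof.** Put $m=\lfloor n/2\rfloor-1$ and $K=2m+1$, and fix distinct letters $a,b$. Consider the targets $\{a,\tau^x\}$, where
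$$\tau^x=\diamond x_1\diamond x_2\cdots\diamond x_m\diamond,\qquad x\in\{a,\diamond\}^m.$$
They have size at most $n$ and define $2^m$ distinct languages.

Call a pattern *sparse* if it begins and ends with $\diamond$ and has no two adjacent letters. A string matches a sparse pattern $\rho$ exactly when it has a subsequence in $S_1(\rho)$. Each $\tau^x$ is sparse. Hence every target language contains the set $W$ consisting of $a$ and all strings with at least $K$ occurrences of $a$.

We claim that each query $\Gamma$ rejected by some of these targets has a counterexample valid for all that reject it. If $W\not\subseteq L(\Gamma)$, take any string of $W-L(\Gamma)$.

Assume $W\subseteq L(\Gamma)$. Since $a\in L(\Gamma)\ne\Sigma^+$, the system $\Gamma$ has the unit clause $a$, and clearly $\Gamma\ne\{a\}$. All strings other than $a$ generated by a system $(a,\tau')$ end in the same letter, so $\Gamma$ is not of this form. Thus $\Gamma=\{a,\rho\}$. The pattern $\rho$ matches both $a^K$ and $b(ab)^K$. Therefore it is sparse and uses no letter other than $a$.

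Put $k=|\rho|$ and $t=t_1\cdots t_{k-1}$, where $t_i=a$ if $\rho[i]=\diamond$, and $t_i=b^Ka$ if $\rho[i]=a$. To find a subsequence in $S_1(\rho)$, one may match each symbol of $\rho$ at the earliest possible position. In $t$, this greedy matching uses exactly $t_i$ for $\rho[i]$ and leaves nothing for $\rho[k]$. So $t\notin L(\rho)$.

Suppose that $\{a,\tau^x\}$ rejects $\Gamma$. Passing to a subsequence of a counterexample, we obtain $s\in S_1(\tau^x)-L(\rho)$. Greedy matching of $\rho$ gives $s=s_1\cdots s_js'$ with $j<k$. Here $s_i$ is a single letter if $\rho[i]=\diamond$, and is a string without $a$ followed by one $a$ otherwise. If $s'$ is nonempty, then it contains no $a$ and $\rho[j+1]=a$, so $j+1<k$.

Since $|s|=K$, we can map the positions of each $s_i$ increasingly into $t_i$, and those of $s'$ into $t_{j+1}$, so that every $a$ goes to an $a$. Hence $t$ has a subsequence in $S_1(\tau^x)$. So $t\in L(\tau^x)-L(\Gamma)$, which proves the claim.

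An oracle returning these fixed counterexamples has at most two possible answers to each query. A binary decision tree that distinguishes $2^m$ languages has depth at least $m$. □

The last theorem shows that Theorem 2 fails for restricted superset queries.

**Theorem 4:** Let $\sigma\ge3$ and $m\ge1$. Any algorithm that identifies $e\mathcal{EFS}$ using only restricted superset queries asks at least $2^m-1$ queries on some target of size $3m+9$.

**Proof.** Fix distinct letters $a,b,c$. Consider the $2^m$ targets $(aa,\tau)$ with
$$\tau=ac\diamond b\,B_1b\cdots B_mb\diamond ba,\qquad B_j\in\{a\diamond,\ \diamond a\}.$$
They belong to $e\mathcal{EFS}$ and share the string $z=\tau_{aa}$. For each of them, every string of $E=L_*-\{aa\}$ contains $z$. The longest common prefix of $E$ is $aca$, and its longest common suffix is $aba$.

We claim that a query $\Gamma$ accepted by one of these targets is accepted either by all of them or by no other. Some unit clause of $\Gamma$ generates $aa$. Otherwise, by Lemma 3(a), $\Gamma=(a,\tau')$ with $\tau'_a=aa$, and then $L(\Gamma)\subseteq a^+$. If this unit clause contains a variable, it is one of $\diamond$, $\diamond\diamond$, $a\diamond$, $\diamond a$, and all targets accept. Two cases remain.

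(1) $\Gamma=\{aa,\rho\}$. Since $L(\rho)$ contains one of the infinite sets $E$, we have $\rho=u\rho'v$, where $u$ is a prefix of $aca$, $v$ is a suffix of $aba$, and $\rho'$ begins and ends with $\diamond$. Also $z\preceq\rho$. So every string that begins with $aca$, ends with $aba$ and contains $z$ matches $\rho$. All targets accept.

(2) $\Gamma=(aa,\tau')$. A string derived with $k$ uses of the recursive clause has $k$ times as many $c$'s as $\tau'$. Since $z$ has exactly one $c$, so does $\tau'$, and $\tau'_{aa}=z$. The strings of $L(\Gamma)$ with two $c$'s arise from $z$ by replacing one substituted copy of $aa$ with $z$. If that copy begins at position $i$, the second $c$ is at position $i+1$.

The same description holds for the targets, so their languages are distinct. It also shows that every copy of $aa$ used as a variable by an accepting target is used as a variable by $\tau'$. In each block $aaa$ of $z$, the pattern $\tau'$ can use only one of the two overlapping copies. Hence only one target accepts. This proves the claim.

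We finish with an adversary argument of the kind used in [1]. Accept the queries that all targets accept, and reject the others. Each answer excludes at most one target, so at least two remain until $2^m-1$ queries have been asked. □

## 6. Conclusions

For every fixed alphabet with at least three letters, the query complexity of $r\mathcal{EFS}$ is $\Theta(n)$. This holds both for restricted superset queries alone and for superset queries with counterexamples together with membership queries. Table 1 compares the results.

**Table 1** Previous and new bounds for a fixed alphabet.

| Result | Class | Letters | Queries | Number |
|---|---|---|---|---|
| [3] | $r\mathcal{EFS}$ | $\ge5$ | membership and superset | $O(n^2)$ |
| Theorem 1 | $r\mathcal{EFS}$ | $\ge3$ | restricted superset | $O(n)$ |
| Theorem 2 | $e\mathcal{EFS}$ | $\ge3$ | superset | $O(n)$ |
| Theorem 3 | $r\mathcal{EFS}$ | $\ge2$ | membership and superset | $\Omega(n)$ |
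| Theorem 4 | $e\mathcal{EFS}$ | $\ge3$ | restricted superset | $2^{\Omega(n)}$ |

Two cases are left open by our upper bounds. The first is the binary alphabet, where Lemma 2 fails: for $\pi=\diamond aabb\diamond$ and $\tau=\diamond aa\diamond bb\diamond$, the shortest strings of $L(\tau)-L(\pi)$ are longer than $\tau$. The second is the family of systems $(w,\tau)$ in which the constant string $w$ is both a prefix and a suffix of $\tau_w$.
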